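\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\barS}{\overline{\mathcal{S}}}
\newcommand{\oV}{\overline{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\setlist[enumerate]{label={(\arabic*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

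\begin{document}

\title{Goal-based portfolio selection with fixed transaction costs:\\ all-or-nothing goals, several stocks and sharp regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor who funds several goals at fixed deadlines and pays a strictly positive fee for every trade. For one stock and linear shortfall penalties, Bayraktar, Han and Zhang characterized the value function as the unique viscosity solution of a system of quasi-variational inequalities and showed that it is continuous. We extend the characterization to any number of stocks and to all nonincreasing right-continuous penalties, including all-or-nothing goals. The value function can then jump. It is the unique lower semicontinuous solution, and an optimal strategy exists. Under two nondegeneracy conditions, jumps between deadlines occur only at explicit cash levels, which depend neither on the fees nor on the stocks. For Lipschitz penalties, the value function is Lipschitz in the portfolio and $1/2$-H\"older in time, with constants independent of the fees. Examples show that these estimates, the set of cash levels and the growth condition for uniqueness are sharp.
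\end{abstract}

\section{Introduction}

In goal-based investing, a client describes her objectives by amounts and dates. Some goals are flexible: half of a travel budget still pays for a holiday. Others are all-or-nothing: a down payment that falls slightly short does not buy the house. Fixed trading fees matter particularly for the second kind. An investor who is one cent short in cash must pay a whole fee before she can try to close the gap, so her chance of success changes abruptly with her cash balance.

All-or-nothing goals are well established in frictionless models. \citet{Browne} maximized the probability of reaching one goal by a deadline. \citet{Das} and \citet{CZ} treated several competing goals of both kinds, in discrete and continuous time respectively. \citet{CCP} combined a fixed and a random deadline. Their goal amounts have continuous distributions, and their value function is continuous.

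Fixed fees lead to impulse control and to quasi-variational inequalities (QVIs). For utility maximization, \citet{BC} and \citet{BMS} characterized the value function as a unique viscosity solution and constructed optimal strategies. \citet{ARS} studied consumption and investment with several stocks. Their value function is discontinuous at the boundary of the solvency region, and they obtained a comparison principle by translating the supersolution in the state variable.

The closest work is that of \citet{BHZ}, who introduced fixed fees into the goal-based model. They consider one stock, a continuous cost function and the penalties $w_k(G_k-\theta)^+$. Their main result, Theorem 3.4 there, states that the value function is the unique viscosity solution of a QVI system and is bounded and continuous. Continuity comes from a comparison principle, which gives no modulus and uses the continuity of the penalties. For all-or-nothing goals that conclusion is false.

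Theorem \ref{thm:main} below contains their theorem and improves it in four respects.
\begin{enumerate}
\item \emph{General goals and markets.} We allow any nonincreasing right-continuous penalties, any number of stocks with any covariance matrix, and discontinuous costs such as a separate fee for each stock. The value function is the unique lower semicontinuous viscosity solution, and an optimal strategy exists.
\item \emph{Location of the jumps.} Suppose that no long portfolio of stocks is riskless and that the marginal fee on a sale is below $100\%$. For all-or-nothing goals, the value function can then jump between deadlines only where the cash balance equals the present value of a subset of the remaining goals. Elsewhere every viscosity solution is continuous and equals the value function. The same holds for general penalties, with their jump points in place of the goal amounts.
\item \emph{Sharp regularity.} For Lipschitz penalties, and so in the model of \citet{BHZ}, the value function is Lipschitz in the portfolio, with an explicit constant, and $1/2$-H\"older in time. The constants do not depend on the cost function. In general the value function is not differentiable, even in the stock holding.
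\item \emph{Sharp uniqueness class.} Subsolutions need no growth condition. Supersolutions need only the lower bound $-\exp(a\log^2(e+|x|))$, and uniqueness fails if the exponent $2$ is increased.
\end{enumerate}

Two observations drive the proofs. First, an investor who is slightly poorer than another can imitate any trade without enlarging her deficit, in spite of the fee and the ban on short positions. This gives the Lipschitz bound. Second, a jump of a penalty is harmless to an investor with any positive amount of spare cash, and fluctuations of the stocks let her create spare cash, at a negligible loss, whenever she trades. Only an investor who does not trade can therefore feel a jump, and her cash evolves deterministically.

The other tools are known. Iterated optimal stopping goes back to \citet{BL}, and stopping with semicontinuous rewards is treated by \citet{ELM} and \citet{BaC}. The strict perturbation in the comparison proof follows \citet{Ishii}, with a barrier of Tychonoff's type. Our use of a cash shift is related to the translation of \citet{ARS}. The formulation of the QVI system and the form of the optimal strategy are those of \citet{BHZ} and \citet{BMS}.

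Section \ref{sec:form} sets up the model, and Section \ref{sec:QVI} states the main theorem. Its proof occupies Sections \ref{sec:strategy}--\ref{sec:cont}. Section \ref{sec:ex} gives the examples on sharpness. The longer proofs are collected in the appendices.

\section{Formulation}\label{sec:form}

There are $K$ goals with deadlines $0=T_0<T_1<\dots<T_K=T$. Paying the amount $\theta$ toward goal $k$ incurs the penalty $\ell_k(\theta)$, where $\ell_k:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous. The main examples are the flexible goal $w_k(G_k-\theta)^+$ and the all-or-nothing goal $w_k\one_{\{\theta<G_k\}}$. Each $\ell_k$ is lower semicontinuous (LSC). Its upper semicontinuous (USC) envelope is given by $\ell_k^*(0)=\ell_k(0)$ and $\ell^*_k(\theta)=\ell_k(\theta-)$ for $\theta>0$. Put
\[
B_k:=\sum_{i=k}^K\ell_i(0),\qquad B:=B_1 .
\]

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\cF_t)$. The bank account pays interest at rate $r\in\R$, and $d$ stocks follow
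\[
dS_i(s)=S_i(s)\,[\mu_i\,ds+\sigma_i\cdot dW(s)],\qquad \mu_i\in\R,\quad\sigma_i\in\R^m .
\]
We set $\beta:=\max\{r,\mu_1,\dots,\mu_d\}$.

A position $x=(x_0,\dots,x_d)\in\barS:=[0,\infty)^{d+1}$ lists the dollar amounts in cash and in the stocks. Write $\cS:=\barS\setminus\{0\}$ and $Q_k:=[T_{k-1},T_k]\times\barS$. We use $|\cdot|$ for the $\ell^1$ norm, so that $|x|$ is total wealth, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the unit vector of asset $i$. Inequalities, minima and positive parts of vectors are componentwise. A function on $Q_k$ is called nonincreasing if it is nonincreasing in $x$. Without trades and withdrawals, the position started from $(t,x)$ is
\[
Y^{t,x}_i(s)=x_iZ_i(t,s),\qquad Z_0(t,s):=e^{r(s-t)},\quad Z_i(t,s):=S_i(s)/S_i(t)\quad(i\ge1).
\]

A trade $\Delta\in\R^d$ costs $C(\Delta)$. The following conditions are in force throughout.
\begin{enumerate}[label=(C\arabic*)]
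\item $C:\R^d\to(0,\infty)$ is LSC, and $C(\Delta')\le C(\Delta)$ whenever each $\Delta'_i$ lies between $0$ and $\Delta_i$. In particular $C\ge C_{\min}:=C(0)>0$.
\item For each $i=1,\dots,d$ there is $a_i>0$ with $C(-a_ie_i)\le a_i$.
\end{enumerate}
Thus smaller trades cost no more, and some sale of each stock covers its own fee. The position after a trade and the set of feasible trades are
\[
\Gamma(x,\Delta):=\Big(x_0-\sum_{i=1}^d\Delta_i-C(\Delta),\,x_1+\Delta_1,\dots,x_d+\Delta_d\Big),\qquad D(x):=\{\Delta:\Gamma(x,\Delta)\in\barS\}.
\]
For $\Delta\in D(x)$ and $y\in\barS$ we have
\begin{equation}\label{eq:basic}
|\Gamma(x,\Delta)|=|x|-C(\Delta),\qquad \Delta\in D(x+y),\qquad \Gamma(x+y,\Delta)=\Gamma(x,\Delta)+y .
\end{equation}

\begin{definition}[Admissible strategies]
Let $(t,x)\in Q_k$. For each period $l=k,\dots,K$, a strategy specifies stopping times $\tau^l_1\le\tau^l_2\le\cdots$ with values in $[t\vee T_{l-1},T_l]\cup\{\infty\}$, an $\cF_{\tau^l_n}$-measurable trade at each finite $\tau^l_n$, and then an $\cF_{T_l}$-measurable withdrawal $\theta_l\ge0$ from cash at $T_l$. Simultaneous operations are executed in this order. Between operations the position $X$ moves like $Y$. The strategy belongs to $\cA(t,x;k)$ if $X$ starts from $x$ and lies in $\barS$ after every operation.
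\end{definition}

The letter $A$ denotes constants that depend only on $d,r,(\mu_i),(\sigma_i)$ and $T$. Between operations, $|X|$ has drift at most $\beta|X|$ and volatility at most $\max_i\|\sigma_i\|\,|X|$, and each trade lowers it by at least $C_{\min}$. Apply It\^o's formula to $e^{-\beta s}|X(s)|$ and to $|X(s)|^2$, localize, stop at the $n$-th trade and let $n\to\infty$. This gives
\begin{equation}\label{eq:moment}
\E[\text{number of trades}]\le A|x|/C_{\min},\qquad \E|X(s)|^2\le A|x|^2 .
\end{equation}
In particular, a sequence of feasible trades is almost surely finite. The value function is the array $V=(V_1,\dots,V_K)$ with
\begin{equation}\label{eq:V}
V_k(t,x):=\inf_{\cA(t,x;k)}\E\Big[\sum_{i=k}^K\ell_i(\theta_i)\Big],\qquad (t,x)\in Q_k .
\end{equation}

Two further conditions are used only to locate the jumps of $V$.
\begin{enumerate}[label=(H\arabic*)]
\item There is $\zeta\in\R^m$ with $\sigma_i\cdot\zeta\ge1$ for $i=1,\dots,d$.
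\item If $\Delta_i<0$, there is $\kappa>0$, which may depend on $\Delta$, such that $C(\Delta-ae_i)\le C(\Delta)+(1-\kappa)a$ for all small $a>0$.
\end{enumerate}
By separation, (H1) says that no convex combination of the $\sigma_i$ vanishes. It holds whenever the covariance matrix is invertible. Conditions (C1), (C2) and (H2) hold for
\[
C(\Delta)=c_0+\sum_{i=1}^d\big(c_i\one_{\{\Delta_i\ne0\}}+\gamma_i|\Delta_i|\big),\qquad c_0>0,\quad c_i\ge0,\quad 0\le\gamma_i<1,
\]
and for floored or floored-and-capped proportional costs with rate below one.

\section{The QVI system}\label{sec:QVI}

With $\inf\emptyset=+\infty$, define
\begin{align*}
\cL[\varphi]&:=-\partial_t\varphi-rx_0\partial_{x_0}\varphi-\sum_{i=1}^d\mu_ix_i\partial_{x_i}\varphi-\frac12\sum_{i,j=1}^d(\sigma_i\cdot\sigma_j)x_ix_j\partial^2_{x_ix_j}\varphi,\\
\cM[f](t,x)&:=\inf_{\Delta\in D(x)}f(t,\Gamma(x,\Delta)),\\
\cG_k[f](x)&:=\inf_{0\le\theta\le x_0}\big\{\ell_k(\theta)+f(T_k,x-\theta e_0)\big\}.
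\end{align*}
Let $\cG_k^*$ be the operator $\cG_k$ with $\ell^*_k$ in place of $\ell_k$. The $(K+1)$-st entry of every array is understood to be zero. The QVI system is, for $k=1,\dots,K$,
\begin{equation}\label{eq:QVI}
\begin{aligned}
\max\{\cL[v_k],\;v_k-\cM[v_k]\}&=0&&\text{on }[T_{k-1},T_k)\times\cS,\\
\max\{v_k-\cG_k[v_{k+1}],\;v_k-\cM[v_k]\}&=0&&\text{on }\{T_k\}\times\cS,\\
v_k(t,0)&=B_k&&\text{for }t\in[T_{k-1},T_k].
\end{aligned}
\end{equation}
For a function $f$ on $Q_k$, let $f^*$ and $f_*$ be its USC and LSC envelopes on $Q_k$.

\begin{definition}[Viscosity solutions]\label{def:visc}
Let $v=(v_1,\dots,v_K)$, with $v_k:Q_k\to\R$ locally bounded. It is a viscosity subsolution if, for every $k$,
\begin{enumerate}
\item $\max\{\cL[\varphi],\,v^*_k-\cM[v_k^*]^*\}\le0$ at each local maximum point of $v_k^*-\varphi$ in $[T_{k-1},T_k)\times\cS$, for each $\varphi\in C^{1,2}$;
\item $\max\{v^*_k-\cG^*_k[v^*_{k+1}],\,v^*_k-\cM[v^*_k]^*\}\le0$ on $\{T_k\}\times\cS$, and $v^*_k(\cdot,0)\le B_k$.
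\end{enumerate}
It is a viscosity supersolution if, for every $k$,
\begin{enumerate}[resume]
\item $\max\{\cL[\varphi],\,v_{k,*}-\cM[v_{k,*}]_*\}\ge0$ at each local minimum point of $v_{k,*}-\varphi$ in $[T_{k-1},T_k)\times\cS$, for each $\varphi\in C^{1,2}$;
\item $\max\{v_{k,*}-\cG_k[v_{k+1,*}],\,v_{k,*}-\cM[v_{k,*}]_*\}\ge0$ on $\{T_k\}\times\cS$, and $v_{k,*}(\cdot,0)\ge B_k$.
\end{enumerate}
It is a viscosity solution if it is both.
\end{definition}

Using global extrema gives the same notion, since $\varphi$ can be altered away from the point. Uniqueness will hold among arrays for which there is $a>0$ with
\begin{equation}\label{eq:growth}
v_k(t,x)\ge-\exp\big(a\log^2(e+|x|)\big)\qquad\text{on }Q_k,\quad k=1,\dots,K.
\end{equation}
Let $J_i\subset(0,\infty)$ be the set of jump points of $\ell_i$. The \emph{critical levels} are
\begin{equation}\label{eq:Xi}
\Xi_k:=\Big\{\sum_{i=k}^Ke^{-rT_i}\theta_i:\ \theta_i\in J_i\cup\{0\}\Big\}\setminus\{0\},\qquad \Xi_{K+1}:=\emptyset .
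\end{equation}
We call $(t,x)\in Q_k$ \emph{noncritical} if $e^{-rt}x_0\notin\Xi_k$. The set $\Xi_k$ is at most countable. For all-or-nothing goals it consists of the present values of the nonempty subsets of the remaining goals.

\begin{theorem}\label{thm:main}
Assume {\rm(C1)} and {\rm(C2)}.
\begin{enumerate}
\item Each $V_k$ is bounded and LSC, and the infimum in \eqref{eq:V} is attained. The array $V$ is the unique LSC viscosity solution of \eqref{eq:QVI} that satisfies \eqref{eq:growth}. More generally, every viscosity solution $v$ that satisfies \eqref{eq:growth} has $v_{k,*}=V_k$ for all $k$.
\item If the penalties are continuous, then each $V_k$ is continuous, and $V$ is the unique viscosity solution that satisfies \eqref{eq:growth}. If each $\ell_i$ is Lipschitz with constant $w_i$, then on $Q_k$
\begin{align}
|V_k(t,x)-V_k(t,y)|&\le L_k(t)\,|x-y|,\qquad L_k(t):=\max_{k\le i\le K}w_ie^{\beta(T_i-t)},\label{eq:lip}\\
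|V_k(t,x)-V_k(s,x)|&\le A\,\big(\max_iw_i\big)\,|x|\,|t-s|^{1/2}.\label{eq:holder}
\end{align}
\item Assume also {\rm(H1)} and {\rm(H2)}, and let $(t,x)\in Q_k$ be noncritical with $t<T_k$. Then $V_k$ is continuous at $(t,x)$. If $v$ is any viscosity solution that satisfies \eqref{eq:growth}, then $v_k$ is continuous at $(t,x)$ and $v_k(t,x)=V_k(t,x)$.
\end{enumerate}
\end{theorem}

The model of \citet{BHZ} has $d=1$ and $\ell_k(\theta)=w_k(G_k-\theta)^+$. Their cost is continuous and increases with the traded volume, which gives (C1). The range of $\Delta+C(\Delta)$ contains $0$, which gives (C2). Their final liquidation is an ordinary trade for us, so their terminal condition has $\tilde g(x):=\ell_K(x_0+(x_1-C(-x_1))^+)$ where ours has $\cG_K[0](x)=\ell_K(x_0)$. Since
\[
V_K(T,\cdot)\le\tilde g\le\cG_K[0],
\]
the value function satisfies both terminal conditions, and the comparison proof in Appendix \ref{app:comp} applies to both without change. Hence part (2) contains their Theorem 3.4. Their comparison principle assumes $0\le u\le B_k$ for subsolutions and $-c(1+|x|^{p_0})\le v\le B_k$, with $p_0<1$, for supersolutions. Section \ref{sec:tych} shows that some such restriction has to be read into their uniqueness statement.

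The proof has four steps.
\begin{enumerate}
\item Section \ref{sec:strategy} builds $V$ by iterated optimal stopping. This yields an optimal strategy and the viscosity property.
\item Section \ref{sec:reg} proves \eqref{eq:lip} and \eqref{eq:holder}.
\item Section \ref{sec:comp} traps every solution between $V$ and a USC array $\oV$.
\item Section \ref{sec:cont} shows that $\oV=V$ at noncritical points before the deadlines.
\end{enumerate}

\section{Construction of optimal strategies}\label{sec:strategy}

A bounded Borel function $f$ on $Q_k$ is \emph{subharmonic} if
\[
f(\tau,\xi)\le\E\big[f(\rho,Y^{\tau,\xi}(\rho))\,\big|\,\cF_\tau\big]
\]
for all stopping times $T_{k-1}\le\tau\le\rho\le T_k$ and all $\cF_\tau$-measurable $\xi\in\barS$. Bounded pointwise limits preserve this property. For bounded Borel $\psi$, set
\[
\cR[\psi](t,x):=\inf_{t\le\tau\le T_k}\E\big[\psi(\tau,Y^{t,x}(\tau))\big],
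\]
where $\tau$ runs over stopping times. For nonsmooth $f$, inequalities for $\cL[f]$ are meant in the viscosity sense.

\begin{lemma}\label{lem:stop}
Let $\psi$ be bounded and LSC on $Q_k$, and let $f:=\cR[\psi]$.
\begin{enumerate}
\item $f$ is LSC and subharmonic, and $f\le\psi$ with equality at $t=T_k$. If $\psi$ is continuous, so is $f$.
\item Let $\tau^*:=\inf\{s\ge t:f(s,Y^{t,x}(s))=\psi(s,Y^{t,x}(s))\}$. Almost surely $f=\psi$ at $(\tau^*,Y^{t,x}(\tau^*))$. Moreover, $f(t,x)=\E[f(\rho,Y^{t,x}(\rho))]$ for every stopping time $\rho\in[t,\tau^*]$.
\item On $[T_{k-1},T_k)\times\cS$ we have $\cL[f^*]\le0$ everywhere, and $\cL[f]\ge0$ at each point where $f<\psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:select}
If $f$ is bounded, LSC and nonincreasing, then $\cM[f]$ and $\cG_k[f]$ are LSC and nonincreasing. Both infima are attained by Borel selectors, for $\cM$ on the set where $D(x)\ne\emptyset$.
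\end{lemma}

We define an array $U$ backward in $k$. Given $U_{k+1}$, let $g_k:=\cG_k[U_{k+1}]$. Let $\bar g_k$ equal $g_k$ at $t=T_k$ and $B+1$ for $t<T_k$. Put
\[
U^0_k:=\cR[\bar g_k],\qquad U^{n+1}_k:=\cR\big[\bar g_k\wedge\cM[U^n_k]\big],\qquad U_k:=\inf_nU^n_k,\qquad \psi_k:=\bar g_k\wedge\cM[U_k].
\]
We also write $\cN[f]:=f\wedge\cM[f]$.

\begin{lemma}\label{lem:iter}
The functions $U^n_k$ decrease to $U_k$. All these functions are LSC, nonnegative and nonincreasing, and equal $B_k$ at $x=0$. Moreover,
\begin{equation}\label{eq:fixed}
U^0_k(t,x)=\E\big[g_k(Y^{t,x}(T_k))\big],\qquad U^{n+1}_k=\cR\big[\cN[U^n_k]\big],\qquad U_k=\cR[\psi_k].
\end{equation}
\end{lemma}

Consider the following rule in period $k$. Wait until $U_k=\psi_k$ at the current time and position. If this happens at $T_k$ and $U_k=g_k$ there, withdraw the amount given by the selector for $\cG_k[U_{k+1}]$ and pass to the next period. Otherwise $U_k=\cM[U_k]$ there. In that case, make the trade given by the selector for $\cM[U_k]$ and apply the rule again.

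\begin{proposition}\label{prop:opt}
We have $V=U$, and the rule above defines an optimal strategy. The array $V$ is a viscosity solution of \eqref{eq:QVI}.
\end{proposition}

In particular $V_k$ is subharmonic, $V_k\le\cM[V_k]$ and $V_k(T_k,\cdot)\le g_k=\cG_k[V_{k+1}]$.

\section{Regularity estimates}\label{sec:reg}

The quantity $|(x-x')^+|$ is the total deficit of the position $x'$ relative to $x$. The next lemma says that it need not grow at a trade. The poorer investor may have to skip the trade. For this reason we work with $\cN$: unlike $\cM$, it preserves Lipschitz bounds.

\begin{lemma}\label{lem:deficit}
Let $x,x'\in\barS$, $\Delta\in D(x)$ and $y=\Gamma(x,\Delta)$. There is a position $y'$, equal either to $x'$ or to $\Gamma(x',\Delta')$ for some $\Delta'\in D(x')$, such that $|(y-y')^+|\le|(x-x')^+|$.
\end{lemma}

\begin{proposition}\label{prop:reg}
If each $\ell_i$ is Lipschitz with constant $w_i$, then \eqref{eq:lip} and \eqref{eq:holder} hold. In addition, $U^n_k$ and $\cN[U^n_k]$ are continuous on $Q_k$ for all $n$.
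\end{proposition}

\section{Comparison principle}\label{sec:comp}

For $\eps>0$ define the penalties
\[
\ell^{\eps-}_i(\theta):=\int_0^1\ell_i(\theta+\eps u)\,du,\qquad \ell^{\eps+}_i(\theta):=\int_0^1\ell_i\big((\theta-\eps u)^+\big)\,du .
\]
They are nonincreasing and Lipschitz with constant $B/\eps$, and
\begin{equation}\label{eq:moll}
\ell_i^{\eps+}(\theta+\eps)=\ell^{\eps-}_i(\theta)\le\ell_i(\theta)\le\ell^*_i(\theta)\le\ell^{\eps+}_i(\theta).
\end{equation}
As $\eps\downarrow0$, $\ell^{\eps+}_i$ decreases to $\ell_i^*$. Let $V^{\eps\pm}$ be the corresponding value functions, and define
\[
\oV_k:=\lim_{\eps\downarrow0}V_k^{\eps+}=\inf_{\eps>0}V_k^{\eps+}.
\]

\begin{lemma}\label{lem:upper}
The function $\oV_k$ is USC, nonincreasing, subharmonic and at most $B$. It satisfies
\[
V_k\le\oV_k\le\cM[\oV_k],\qquad \oV_k(T_k,\cdot)\le\cG^*_k[\oV_{k+1}].
\]
There is a constant $A_1$ such that, for $T_{k-1}\le t\le s\le T_k$, $x\in\barS$ and $\delta>0$,
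\begin{equation}\label{eq:shift}
\oV_k(s,x+\delta e_0)\le V_k(t,x)+A_1|x|\,\frac{\sqrt{s-t}}{\delta}.
\end{equation}
Furthermore, $V_k^{\eps-}\to V_k$ pointwise, and $\oV=V$ if the penalties are continuous.
\end{lemma}

We often use the case $s=t$, which reads
\begin{equation}\label{eq:spare}
\oV_k(t,x+\delta e_0)\le V_k(t,x)\qquad\text{for all }\delta>0 .
\end{equation}

\begin{proposition}[Comparison principle]\label{prop:comp}
Every viscosity subsolution $u$ satisfies $u_k^*\le\oV_k$ for all $k$. Every viscosity supersolution $v$ with \eqref{eq:growth} satisfies $v_{k,*}\ge V_k$ for all $k$.
\end{proposition}

\section{Continuity outside the critical levels}\label{sec:cont}

The three lemmas and the proposition of this section assume (H1) and (H2). For $\eta>0$ write $x^\eta:=(x_0,e^{-\eta}x_1,\dots,e^{-\eta}x_d)$. The first lemma shows that noise hides a small deficit in the stocks.

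\begin{lemma}\label{lem:gauss}
If $f:\barS\to[0,B]$ is Borel and nonincreasing and $t<s$, then
\[
\E\big[f(Y^{t,x^\eta}(s))\big]\le\E\big[f(Y^{t,x}(s))\big]+B\|\zeta\|\,\eta/\sqrt{s-t}.
\]
\end{lemma}

The second lemma is the central step. It shows that any trade before the deadline removes the gap between $\oV$ and $V$. The trade may end at a critical level, as it does when the investor sets aside the exact amount for a goal.

\begin{lemma}\label{lem:trade}
If $(t,x)\in Q_k$ and $t<T_k$, then $\oV_k(t,x)\le\cM[V_k](t,x)$.
\end{lemma}

At the deadline, a small surplus in the stocks has the same effect.

\begin{lemma}\label{lem:deadline}
Suppose that $\oV_{k+1}(T_k,y)=V_{k+1}(T_k,y)$ whenever $e^{-rT_k}y_0\notin\Xi_{k+1}$. If $e^{-rT_k}x_0\notin\Xi_k$, then $\oV_k(T_k,x)\le V_k(T_k,x^\eta)$ for all $\eta>0$.
\end{lemma}

\begin{proposition}\label{prop:cont}
We have $\oV_k(t,x)=V_k(t,x)$ at every noncritical $(t,x)\in Q_k$ with $t<T_k$.
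\end{proposition}

\begin{proof}
We use backward induction on $k$. The hypothesis of Lemma \ref{lem:deadline} is trivial for $k=K$, and otherwise follows from the claim for $k+1$.

Let $Y:=Y^{t,x}$. Since $e^{-rT_k}Y_0(T_k)=e^{-rt}x_0\notin\Xi_k$, Lemmas \ref{lem:deadline} and \ref{lem:gauss} give
\[
\E[\oV_k(T_k,Y(T_k))]\le\E[V_k(T_k,Y^{t,x^\eta}(T_k))]\le\E[V_k(T_k,Y(T_k))]+B\|\zeta\|\eta/\sqrt{T_k-t}.
\]
Let $\eta\downarrow0$. As $\oV_k\ge V_k$, the two functions agree almost surely at $(T_k,Y(T_k))$.

Let $\tau^*$ be the stopping time of Lemma \ref{lem:stop} for $\psi_k$. On $\{\tau^*<T_k\}$ we have $V_k=\cM[V_k]$ at $(\tau^*,Y(\tau^*))$, so $\oV_k=V_k$ there by Lemma \ref{lem:trade}. Since $\oV_k$ is subharmonic,
\[
\oV_k(t,x)\le\E[\oV_k(\tau^*,Y(\tau^*))]=\E[V_k(\tau^*,Y(\tau^*))]=V_k(t,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:iter} and Proposition \ref{prop:opt}, $V$ is a bounded LSC viscosity solution and an optimal strategy exists. Let $v$ be any viscosity solution with \eqref{eq:growth}, for instance $V$ itself. Proposition \ref{prop:comp} gives
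\[
V_k\le v_{k,*}\le v_k\le v_k^*\le\oV_k .
\]
By \eqref{eq:spare}, $v_{k,*}(t,x)\le\liminf_{\delta\downarrow0}\oV_k(t,x+\delta e_0)\le V_k(t,x)$. This proves (1).

At any point where $\oV_k=V_k$, the chain of inequalities shows that $v_k$ is continuous and equal to $V_k$. Hence (2) follows from Lemma \ref{lem:upper} and Proposition \ref{prop:reg}, and (3) follows from Proposition \ref{prop:cont}.
\end{proof}

\section{Sharpness analysis}\label{sec:ex}

In this section $d=m=1$ and $C\equiv c>0$. We write $\mu,\sigma$ for $\mu_1,\sigma_1$ and take $\sigma>0$ unless stated otherwise.

Several examples use the case $K=1$, $r=\mu=0$. For a strategy started from $(t,x)$, let $M\ge0$ be the wealth just before the withdrawal plus all fees paid. It is the terminal value of a nonnegative local martingale started from $|x|$. Thus
\begin{equation}\label{eq:M}
\E[M]\le|x|,\qquad \theta_1\le x_0\ \text{ if there is no trade},\qquad\theta_1\le M-c\ \text{ otherwise}.
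\end{equation}

\subsection{The critical levels}

Let $K=1$, $r=\mu=0$ and $\ell_1=\one_{[0,G)}$. If $x_0\ge G$, then $V_1=0$. If $x_0<G$, success requires $M\ge G+c$, so $V_1(t,x)\ge1-|x|/(G+c)$ by Markov's inequality. Hence $V_1$ jumps at every point with $x_0=G$ and $x_1<c$, at all times and however small the fee is. By \eqref{eq:spare}, $V_1^*$ has the same two envelopes as $V_1$. It is therefore a second bounded viscosity solution, and the form of uniqueness in Theorem \ref{thm:main}(1) cannot be strengthened to pointwise uniqueness.

In the same example, $V_1(T,\cdot)$ is the indicator of $\{x_0<G,\ |x|<G+c\}$. So the deadline must be excluded in Theorem \ref{thm:main}(3). If $\sigma=0$, this formula holds at all times, so (H1) cannot be dropped.

All the levels in \eqref{eq:Xi} can be jumps at once. Take any $K$, $r=0$, $\ell_i=G_i\one_{[0,G_i)}$ and $c>\sum_iG_i$. No trade is ever feasible from $(x_0,0)$ with $x_0<c$. For such $x_0$,
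\[
V_k(t,x_0,0)=B_k-\max\{\xi\in\Xi_k\cup\{0\}:\xi\le x_0\},
\]
which jumps at every element of $\Xi_k$.

\subsection{The regularity estimates}

Let $K=1$ and $\ell_1(\theta)=(G-\theta)^+$. This is a case of the model of \citet{BHZ}.
\begin{enumerate}
\item \emph{The Lipschitz constant.} Let $\mu\ge r$. Holding the stock and selling it at $T$ when possible gives
\[
V_1(t,0,0)-V_1(t,0,1)\ge\E[Z_1(t,T)\wedge(G+c)]-c .
\]
The right side tends to $e^{\mu(T-t)}=L_1(t)$ as $c\downarrow0$ and $G\uparrow\infty$. So no smaller constant works for all fees and targets.
\item \emph{Differentiability.} Let $r=\mu=0$ and $x_0<G$. By \eqref{eq:M},
\[
\ell_1(\theta_1)\ge\min\{G-x_0,(G+c-M)^+\}\ge\frac{G-x_0}{G+c}\,(G+c-M).
\]
Thus $V_1(t,x)\ge\frac{G-x_0}{G+c}(G+c-|x|)$, while $V_1=0$ for $|x|\ge G+c$. At every time, $V_1$ fails to be differentiable in $x_1$ on the segment $\{|x|=G+c,\ x_0<G\}$. The smooth fit principle of nondegenerate impulse control \citep{GW} therefore fails here.
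\item \emph{The H\"older exponent.} Let $r=\mu=0$ and $x=(0,c)$. Then $V_1(T,x)=G$ and
\[
V_1(T,x)-V_1(T-h,x)\ge\E\big[\big(c\,(Z_1(T-h,T)-1)^+\big)\wedge G\big]\sim c\sigma\sqrt{h/2\pi}\qquad(h\downarrow0).
\]
So the exponent $1/2$ in \eqref{eq:holder} is optimal.
\end{enumerate}

\subsection{The growth condition}\label{sec:tych}

Take any continuous penalties and fix $p>2$. Tychonoff's construction \citep[Section 7.1]{John} uses $\gamma(s):=\exp(-s^{-p/(p-2)})$ and
\[
h(s,\xi):=\sum_{n\ge0}\gamma^{(n)}(s)\frac{\xi^{2n}}{(2n)!}.
\]
This is a smooth solution of $h_s=h_{\xi\xi}$, continuous up to $s=0$ with $h(0,\cdot)=0$. For some $b>0$ it satisfies $|h|\le\exp(b\xi^2/s-\frac12s^{-p/(p-2)})$. Maximizing over $s$ gives $|h|\le\exp(b'|\xi|^p)$. By \citet{Widder}, a solution on a strip that is bounded below and has zero initial values vanishes. So $h$ is unbounded below on every strip $[0,s_0]\times\R$. Since $h$ is even in $\xi$, it is unbounded below on the half $\xi>0$.

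For $x_1>0$ put $\xi:=\log x_1+(\mu-\sigma^2/2)(T_1-t)$ and $H(t,x):=B+1+h(\sigma^2(T_1-t)/2,\xi)$. Then $\cL[H]=0$. Define $v:=V_1\wedge H$ on $\{\xi>0\}$ and $v:=V_1$ on the rest of $Q_1$. We have $H>V_1$ near $\{\xi=0\}$ and at $t=T_1$. Hence $v$ is continuous and equals $V_1$ at $T_1$, but $v\not\equiv V_1$.

The array $(v,V_2,\dots,V_K)$ is a supersolution. Indeed, $\cL[v]=0$ where $v<V_1$. Where $v=V_1$, a test function touching $v$ from below also touches $V_1$, and $\cM[v]_*\le\cM[V_1]_*$.

Now let $\tilde v:=V_1$ for rational $t$ and $\tilde v:=v$ for irrational $t$. Then $\tilde v^*=V_1$ and $\tilde v_*=v$. So $(\tilde v,V_2,\dots,V_K)$ is a viscosity solution different from $V$, and it satisfies \eqref{eq:growth} with $\log^p$ in place of $\log^2$.

\appendix

\section{Proofs for the construction of optimal strategies}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
For bounded continuous $\psi$, parts (1) and (2) are classical; see \citet[Section 3.1]{Krylov} and \citet[Section 2]{PS}. For LSC $\psi$, take bounded continuous $\psi^j\uparrow\psi$. Then $\hat f:=\sup_j\cR[\psi^j]$ is LSC and subharmonic, and $\hat f\le f\le\psi$. Fix $(t,x)$, write $Y=Y^{t,x}$, and let $\tau_j$ be optimal for $\psi^j$.

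We use the compactness theorem of \citet{BaxC} and \citet{Meyer}. It provides a subsequence and a jointly measurable family $(\tau^u)_{u\in[0,1]}$ of $[t,T_k]$-valued stopping times such that $\E[F(\tau_j)]\to\int_0^1\E[F(\tau^u)]\,du$ for every bounded process $F$ with continuous paths.

For $i\le j$ we have $\E[\psi^i(\tau_j,Y(\tau_j))]\le\hat f(t,x)$. Let $j\to\infty$ and then $i\to\infty$. This gives $\int_0^1\E[\psi(\tau^u,Y(\tau^u))]\,du\le\hat f(t,x)$. So some $\tau=\tau^u$ satisfies $\E[\psi(\tau,Y(\tau))]\le\hat f(t,x)$. Hence $f=\hat f$, which proves (1), and
\[
f(t,x)\le\E[f(\tau,Y(\tau))]\le\E[\psi(\tau,Y(\tau))]\le f(t,x).
\]
It follows that $f=\psi$ at $(\tau,Y(\tau))$. By subharmonicity it also follows that $f(\rho,Y(\rho))=\E[f(\tau,Y(\tau))\,|\,\cF_\rho]$ for every stopping time $\rho\in[t,\tau]$. By the optional section theorem, $f(s\wedge\tau,Y(s\wedge\tau))$ is indistinguishable from a Brownian martingale, so it has continuous paths. Since $\psi$ is LSC, the set $\{s\in[t,\tau]:\psi(s,Y(s))\le f(s,Y(s))\}$ is almost surely closed, and it contains $\tau$. Its minimum is $\tau^*$. This proves (2).

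For (3), suppose that $\varphi$ touches $f$ from below at a point $(t,x)$ where $f<\psi$, and that $\cL[\varphi](t,x)<0$. Let $\rho$ be the minimum of $\tau^*$ and the exit time from a small neighborhood of $(t,x)$. By (2), $\rho>t$ almost surely. It\^o's formula gives the contradiction
\[
f(t,x)=\E[f(\rho,Y(\rho))]\ge\E[\varphi(\rho,Y(\rho))]>\varphi(t,x).
\]
Next suppose that $\varphi$ touches $f^*$ from above at $(t,x)$, and that $\cL[\varphi]\ge\kappa>0$ and $f^*\le\varphi$ on a compact neighborhood. Take $(t_n,x_n)\to(t,x)$ with $f(t_n,x_n)\to\varphi(t,x)$. Let $\rho_n$ be the exit time of $(s,Y^{t_n,x_n}(s))$ from the neighborhood. Subharmonicity and It\^o's formula give $(\varphi-f)(t_n,x_n)\ge\kappa\,\E[\rho_n-t_n]$. The left side tends to zero. The right side stays bounded away from zero by continuity of the flow, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
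Monotonicity follows from \eqref{eq:basic} and the definition of $\cG_k$. The graph of $D$ is closed because $C$ is LSC, and $|\Delta_i|\le|x|$ on it. Let $(t^n,x^n,\Delta^n)\to(t,x,\Delta)$ with $\Delta^n\in D(x^n)$. Every limit point of the bounded sequence $\Gamma(x^n,\Delta^n)$ is at most $\Gamma(x,\Delta)$. As $f$ is LSC and nonincreasing, $f(t,\Gamma(x,\Delta))$ is LSC on the graph. Likewise, $\ell_k(\theta)+f(T_k,x-\theta e_0)$ is LSC on the closed set $\{0\le\theta\le x_0\}$.

For an LSC function on a closed subset of the product of a metric space and a compact metric space, the infimum over the second variable is LSC and is attained by a Borel selector \citep[Proposition 7.33]{BS}. Apply this on $\{|x|\le n\}$ for each $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iter}]
We argue backward in $k$ and drop the index $k$ from $U$, $g$ and $\psi$. By Lemma \ref{lem:select}, $g$ is LSC and nonincreasing, with $0\le g\le g(0)=B_k$. So $\bar g$ is LSC, and stopping at $T_k$ is optimal for $\bar g$. This gives the formula for $U^0$. By Lemmas \ref{lem:stop} and \ref{lem:select} and induction, each $U^n$ is LSC, nonnegative and nonincreasing, and $U^{n+1}\le U^n$. Since $D(0)=\emptyset$, we have $U^n(t,0)=B_k$.

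The function $U^{n+1}$ is subharmonic and at most $\cN[U^n]$, so $U^{n+1}\le\cR[\cN[U^n]]$. The reverse inequality holds because $U^n\le\bar g$. Infima commute, so $\cM[U^n]\downarrow\cM[U]$, and bounded convergence gives $U=\cR[\psi]$.

It remains to show that $U$ is LSC. The function $\phi(t,x):=e^{\beta^+(T_k-t)}|x|$ satisfies
\[
\E[\phi(\tau,Y^{t,x}(\tau))]\le\phi(t,x),\qquad\phi(t,\Gamma(x,\Delta))\le\phi(t,x)-C_{\min}.
\]
We claim that, for every $\lambda>0$,
\[
U^n\le U+\lambda\phi+(B-n\lambda C_{\min})^+ .
\]
This is clear for $n=0$. If it holds for $n$, then $\bar g\wedge\cM[U^n]\le\psi+\lambda\phi+(B-(n+1)\lambda C_{\min})^+$, and applying $\cR$ gives it for $n+1$. Hence $U^n\to U$ locally uniformly, and $U$ is LSC.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
{\bf Step 1}. Take an admissible strategy started at a stopping time $\tau_0$ of period $k$ from an $\cF_{\tau_0}$-measurable position $\xi_0$. Let $\tau_n$ be the $n$-th trading time of this period and $\xi_n$ the position after that trade. On $\{\tau_n\le T_k\}$ put $\rho_n:=\tau_{n+1}\wedge T_k$ and $\xi_n':=Y^{\tau_n,\xi_n}(\rho_n)$. Since $U_k$ is subharmonic and at most $\psi_k$,
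\begin{align*}
U_k(\tau_n,\xi_n)&\le\E[U_k(\rho_n,\xi'_n)\,|\,\cF_{\tau_n}],\\
U_k(\rho_n,\xi_n')&\le
\begin{cases}
U_k(\tau_{n+1},\xi_{n+1}),&\tau_{n+1}\le T_k,\\
\ell_k(\theta_k)+U_{k+1}(T_k,\xi_n'-\theta_ke_0),&\tau_{n+1}=\infty .
\end{cases}
\end{align*}
Iterate over $n$, using \eqref{eq:moment} and bounded convergence, and then over the periods. We obtain
\begin{equation}\label{eq:verif}
\E[U_k(\tau_0,\xi_0)]\le\E\Big[\sum_{i=k}^K\ell_i(\theta_i)\Big].
\end{equation}
The rule of Section \ref{sec:strategy} acts at entry times of Borel sets, which are stopping times. It makes only feasible trades, hence finitely many, so it is admissible. For this rule the first inequality above is an equality by Lemma \ref{lem:stop}(2) and the strong Markov property. The second is an equality by the choice of the selectors. Therefore $V=U$ and the rule is optimal.

{\bf Step 2}. The supersolution property follows from $V_k=\cR[\psi_k]$. If $t<T_k$ and $V_k<\cM[V_k]_*$ at a point, then $V_k<\psi_k$ there, and Lemma \ref{lem:stop}(3) applies. At $T_k$ we have $V_k=g_k\wedge\cM[V_k]$. Also $V_k(\cdot,0)=B_k$.

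{\bf Step 3}. For the subsolution property, Lemma \ref{lem:stop}(3) gives $\cL[V_k^*]\le0$. From $V_k\le\cM[V_k]\le\cM[V^*_k]^*$ we get $V_k^*\le\cM[V_k^*]^*$, and clearly $V_k^*\le B_k$. The bound $V_k\le U^0_k$ and Fatou's lemma give $V_k^*(T_k,\cdot)\le g_k^*$. Finally, for $0\le\theta\le x_0$,
\[
g_k(y)\le\ell_k(\theta\wedge y_0)+V_{k+1}\big(T_k,y-(\theta\wedge y_0)e_0\big).
\]
Letting $y\to x$ and minimizing over $\theta$ yields $g_k^*\le\cG^*_k[V^*_{k+1}]$.
\end{proof}

\section{Proofs of the regularity estimates}

\begin{proof}[Proof of Lemma \ref{lem:deficit}]
By \eqref{eq:basic} we may replace $x'$ by $x\wedge x'$. So assume $x'\le x$ and put $\delta:=|x|-|x'|$. For $\Delta'\in\R^d$ let
\[
b(\Delta'):=x_0'-\sum_i\Delta'_i-C(\Delta)
\]
be the cash left after $\Delta'$ when the original fee is charged.

Start with $\Delta'_i:=\max\{\Delta_i,-x_i'\}$. Then $b(\Delta')\le y_0$ and $0\le x_i'+\Delta_i'\le y_i$. If $b(\Delta')<0$, shrink the positive entries of $\Delta'$ continuously until $b(\Delta')=0$ or no positive entry is left. Each $\Delta'_i$ lies between $0$ and $\Delta_i$, so $C(\Delta')\le C(\Delta)$. The vector
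\[
\hat y:=\big(b(\Delta')^+,\,x'_1+\Delta'_1,\dots,x'_d+\Delta_d'\big)
\]
satisfies $0\le\hat y\le y$ and $|\hat y|\ge|x'|-C(\Delta)=|y|-\delta$.

If $b(\Delta')\ge0$, then $\Delta'\in D(x')$ and $y':=\Gamma(x',\Delta')\ge\hat y$. Otherwise $\Delta'\le0$, and $y':=x'\ge\hat y$. In both cases $|(y-y')^+|\le|y|-|\hat y|\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
{\bf Step 1}. Write $f\in\Lip(L)$ if $f(x')-f(x)\le L|(x-x')^+|$ for all $x,x'\in\barS$. We check how the three operators act on these classes.

By Lemma \ref{lem:deficit}, $\cN$ preserves $\Lip(L)$ at each fixed time.

Suppose that $V_{k+1}(T_k,\cdot)\in\Lip(L)$. Given a withdrawal $\theta\le x_0$, use $\theta':=\theta\wedge x_0'$ at $x'$. Then
\[
(\theta-\theta')+\big((x_0-\theta)-(x_0'-\theta')\big)^+=(x_0-x_0')^+,
\]
so $g_k\in\Lip(w_k\vee L)$.

Suppose that $\psi(s,\cdot)\in\Lip(Le^{\beta(T_k-s)})$ for all $s$. Each $e^{-\beta(s-t)}Z_i(t,s)$ is a nonnegative supermartingale started from $1$. So for every stopping time $\tau\in[t,T_k]$,
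\begin{align*}
\E\big[\psi(\tau,Y^{t,x'}(\tau))-\psi(\tau,Y^{t,x}(\tau))\big]&\le L\sum_{i=0}^d(x_i-x_i')^+\,\E\big[e^{\beta(T_k-\tau)}Z_i(t,\tau)\big]\\
&\le Le^{\beta(T_k-t)}|(x-x')^+|.
\end{align*}
Hence $\cR[\psi](t,\cdot)\in\Lip(Le^{\beta(T_k-t)})$.

With $L_{K+1}:=0$ we have $L_k(t)=(w_k\vee L_{k+1}(T_k))e^{\beta(T_k-t)}$. By \eqref{eq:fixed} and induction, backward in $k$ and forward in $n$, the functions $U^n_k(t,\cdot)$ and $\cN[U^n_k](t,\cdot)$ belong to $\Lip(L_k(t))$. Letting $n\to\infty$ gives \eqref{eq:lip}.

{\bf Step 2}. The function $U_k^0$ is continuous by \eqref{eq:fixed}. Suppose that $U^n_k$ is continuous. Then $\cN[U^n_k]$ is continuous, because it is Lipschitz in $x$ uniformly in $t$ and
\[
|\cN[U^n_k](t,x)-\cN[U^n_k](s,x)|\le\max_{|y|\le|x|}|U^n_k(t,y)-U^n_k(s,y)|.
\]
By \eqref{eq:fixed} and Lemma \ref{lem:stop}(1), $U^{n+1}_k$ is continuous.

{\bf Step 3}. We prove \eqref{eq:holder} by mollifying in space. Let $t<s$, $x\ne0$, $h:=s-t$, $w:=\max_iw_i$ and $f:=V_k(s,\cdot)$. Then $f\in\Lip(Aw)$, and subharmonicity gives
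\[
V_k(t,x)\le\E[f(Y^{t,x}(s))]\le f(x)+Aw|x|\sqrt h .
\]
For the other direction, let $\varrho$ be a smooth probability density supported in $\{y\in(0,\infty)^{d+1}:|y|<1\}$, and put $f_\eps(x):=\int f(x+\eps y)\varrho(y)\,dy$. Then $|f_\eps-f|\le Aw\eps$. The first derivatives of $f_\eps$ are bounded by $Aw$ and the second by $Aw/\eps$. Since $f\le\cM[f]$ and the shifts are nonnegative, \eqref{eq:basic} shows that no feasible trade decreases $f_\eps$.

Let $X$ follow the optimal strategy from $(t,x)$, and let $X(s)$ be the position after all trades of period $k$ made up to time $s$. By \eqref{eq:verif} started from $(s,X(s))$, we have $V_k(t,x)\ge\E[f(X(s))]$. It\^o's formula and \eqref{eq:moment} now give
\[
V_k(t,x)\ge\E[f_\eps(X(s))]-Aw\eps\ge f(x)-Aw\big(\eps+h|x|+h|x|^2/\eps\big).
\]
Take $\eps=|x|\sqrt h$.
\end{proof}

\section{Proofs of the comparison principle}\label{app:comp}

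\begin{proof}[Proof of Lemma \ref{lem:upper}]
By Propositions \ref{prop:opt} and \ref{prop:reg}, $V_k^{\eps+}$ is continuous, nonincreasing, subharmonic and at most $B$. It satisfies $V_k\le V_k^{\eps+}\le\cM[V_k^{\eps+}]$ and
\[
V_k^{\eps+}(T_k,x)\le\ell_k^{\eps+}(\theta)+V^{\eps+}_{k+1}(T_k,x-\theta e_0),\qquad0\le\theta\le x_0 .
\]
The decreasing limit gives the first assertions.

Let $A_0:=Ke^{|r|T}$. With extra cash $A_0\eps$, the investor can repeat the trades of any admissible strategy and add $\eps$ to each withdrawal. By \eqref{eq:moll},
\begin{equation}\label{eq:sandwich}
V_k(s,x+A_0\eps e_0)\le V_k^{\eps+}(s,x+A_0\eps e_0)\le V_k^{\eps-}(s,x)\le V_k(s,x).
\end{equation}
Take $\eps=\delta/A_0$ and apply \eqref{eq:holder} to $V^{\eps-}$. We get
\[
\oV_k(s,x+\delta e_0)\le V_k^{\eps-}(s,x)\le V_k^{\eps-}(t,x)+AB|x|\sqrt{s-t}/\eps,
\]
which implies \eqref{eq:shift} with $A_1=AA_0B$. Since $V_k$ is LSC, \eqref{eq:sandwich} also gives $V_k^{\eps-}\to V_k$. Finally, a continuous penalty is uniformly continuous, being bounded and monotone. In that case $\ell_i^{\eps+}\to\ell_i$ uniformly, and $\oV=V$.
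\end{proof}

The next lemma is the standard doubling argument for the linear operator. We write $z=(t,x)$.

\begin{lemma}\label{lem:max}
Let $u$ be USC and $v$ be LSC on $Q_k$, and let $\bar z\in[T_{k-1},T_k)\times\cS$. Suppose that $\cL[u]\le0$ near $\bar z$, and that $\cL[v]\ge0$ at every $z$ with $(z,v(z))$ near $(\bar z,v(\bar z))$. If $\phi$ is smooth and $\cL[\phi](\bar z)>0$, then $\bar z$ is not a local maximum point of $u-v-\phi$.
\end{lemma}

\begin{proof}
Suppose that it is. Adding $\|z-\bar z\|^4$ to $\phi$, we may assume that the maximum is strict. Let $(z_n,z_n')$ maximize $u(z)-\phi(z)-v(z')-\frac n2\|z-z'\|^2$ over $O\times O$, where $O$ is a small compact neighborhood of $\bar z$ in $Q_k$. By \citet[Lemma 3.1]{CIL} and semicontinuity, $z_n,z_n'\to\bar z$, $n\|z_n-z_n'\|^2\to0$ and $v(z_n')\to v(\bar z)$.

Put $p_n:=n(z_n-z_n')$. The theorem on sums \citep[Theorem 3.2]{CIL} holds on locally compact sets. It gives $(p_n,P_n)$ in the closed superjet of $u-\phi$ at $z_n$, and $(p_n,P_n')$ in the closed subjet of $v$ at $z_n'$, such that
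\[
q\cdot P_nq-q'\cdot P'_nq'\le3n\|q-q'\|^2\qquad\text{for all }q,q'\in\R^{d+2}.
\]
We can write $\cL[\varphi]=-b\cdot D\varphi-\frac12\sum_{j=1}^mq_j\cdot D^2\varphi\,q_j$, where $b$ and $q_j$ are affine functions of $z$. Subtracting the two viscosity inequalities gives, for large $n$,
\[
\cL[\phi](z_n)\le\big(b(z_n)-b(z_n')\big)\cdot p_n+\frac{3n}2\sum_j\|q_j(z_n)-q_j(z_n')\|^2\le An\|z_n-z_n'\|^2 .
\]
The right side tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
By \eqref{eq:moll}, a subsolution for $(\ell_i)$ is a subsolution for $(\ell_i^{\eps+})$, and a supersolution for $(\ell_i)$ is a supersolution for $(\ell_i^{\eps-})$. In view of Lemma \ref{lem:upper}, it suffices to prove $u_k^*\le V_k\le v_{k,*}$ for Lipschitz penalties. We argue backward in $k$ and write $u:=u_k^*$ and $v:=v_{k,*}$. By the induction hypothesis,
\begin{equation}\label{eq:term}
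u\le g_k,\qquad v\ge V_k\wedge\cM[v]_*\qquad\text{on }\{T_k\}\times\cS .
\end{equation}
These are the only consequences of the deadline data that we use.

{\bf Step 1}. We claim that
\begin{equation}\label{eq:uM}
u\le\cM[u]^*\qquad\text{on }[T_{k-1},T_k]\times\cS .
\end{equation}
At $T_k$ this is part of the definition. For an earlier point $z$, let $z_n$ maximize $u-n\|\cdot-z\|^2$ on a compact neighborhood of $z$. Then $z_n\to z$ and $u(z)\le u(z_n)\le\cM[u]^*(z_n)$ for large $n$. Since $\cM[u]^*$ is USC, \eqref{eq:uM} follows.

Next, $u$ is bounded above. Put $a_0:=C_{\min}$, $R_0:=a_0+\dots+a_d$ and $\bar u(R):=\max\{u(t,x):|x|\le R\}$. If $|x|>R_0$, then $x_i>a_i$ for some $i$. So the zero trade (if $i=0$) or the trade $-a_ie_i$ is feasible. By \eqref{eq:uM} and \eqref{eq:basic}, $u(t,x)\le\bar u(|x|-C_{\min}/2)$. Iterating gives $u\le\bar u(R_0)$.

{\bf Step 2}. We show by induction on $n$ that $u\le U^n_k$, which gives $u\le V_k$. Recall that $U^n_k=\cR[\chi_n]$ with $\chi_0:=\bar g_k$ and $\chi_n:=\cN[U_k^{n-1}]$ for $n\ge1$.

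For $n\ge1$, the induction hypothesis and \eqref{eq:uM} give, for $x\neq0$,
\[
u\le U^{n-1}_k\wedge\cM[U^{n-1}_k]^*=\chi_n^*=\chi_n .
\]
The two equalities use the continuity of $U^{n-1}_k$ and $\chi_n$ from Proposition \ref{prop:reg}.

Now let $n\ge0$, and put $\phi:=e^{\lambda(T_k-t)}(1+|x|)$ with $\lambda>\beta^+$, so that $\cL[\phi]>0$. Suppose that $u-U^n_k-\eps\phi$ has a positive supremum for some $\eps>0$. By Step 1 it is attained at a point $\bar z=(\bar t,\bar x)$. We have $\bar x\ne0$, because $u(\cdot,0)\le B_k=U^n_k(\cdot,0)$.

We check that $U^n_k(\bar z)<\chi_n(\bar z)$. For $n\ge1$ this follows from $U^n_k(\bar z)<u(\bar z)\le\chi_n(\bar z)$. For $n=0$, \eqref{eq:term} forces $\bar t<T_k$, and there $U_k^0\le B<\chi_0$. So $\bar t<T_k$ in both cases, and by continuity $U^n_k<\chi_n$ near $\bar z$. Lemma \ref{lem:stop}(3) gives $\cL[U^n_k]\ge0$ near $\bar z$. This contradicts Lemma \ref{lem:max}. Letting $\eps\downarrow0$ proves $u\le U^n_k$.

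{\bf Step 3}. We construct a barrier for $v$. Let $a$ be as in \eqref{eq:growth}, and put $\nu(x):=\log(e+|x|)\ge1$. Let $b$ bound both $|\cL[\nu]|$ and $\|\sum_{i\ge1}x_i\sigma_i\|^2/(e+|x|)^2$. Fix $\lambda>b\,(3(a+2)+2(a+2)^2)$. For $s\in(T_{k-1},T_k]$ and $t_0:=s-1/\lambda<t\le s$, define
\[
\alpha(t):=a+1+\lambda(s-t),\qquad \phi(t,x):=e^{\alpha(t)\nu(x)^2}+\frac1{t-t_0}=:\Phi(t,|x|).
\]
Then $a+1\le\alpha\le a+2$, and the chain rule gives
\[
\cL[\phi]\ge\nu^2e^{\alpha\nu^2}\big(\lambda-b(3\alpha+2\alpha^2)\big)>0 .
\]

{\bf Step 4}. Assume that $s=T_k$, or that $v(s,\cdot)\ge V_k(s,\cdot)$. We show that $v\ge V_k$ on $Q':=Q_k\cap\{t_0<t\le s\}$. Since $\lambda$ does not depend on $s$, finitely many applications cover $Q_k$.

Suppose that $\delta:=\sup_{Q'}(V_k-v-\eps\phi)>0$ for some $\eps>0$. By \eqref{eq:growth} and the form of $\phi$, the supremum is attained at some $\bar z=(\bar t,\bar x)\in Q'$. We have $\bar x\ne0$, and either $\bar t<s$ or $s=T_k$. So $Q'$ is a neighborhood of $\bar z$ in $Q_k$.

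On $Q'$ we have $v\ge V_k-\delta-\eps\phi$ and $\cM[V_k]\ge V_k$. Hence
\[
\cM[v](t,x)\ge V_k(t,x)-\delta-\eps\Phi\big(t,(|x|-C_{\min})^+\big).
\]
The right side is continuous, and $\Phi$ is strictly increasing in its second argument. Therefore
\[
\cM[v]_*(\bar z)>V_k(\bar z)-\delta-\eps\phi(\bar z)=v(\bar z).
\]
If $\bar t=T_k$, then \eqref{eq:term} gives $v(\bar z)\ge V_k(\bar z)$, which contradicts $\delta>0$. If $\bar t<T_k$, then $v(z)<\cM[v]_*(z)$ whenever $(z,v(z))$ is near $(\bar z,v(\bar z))$, because $\cM[v]_*$ is LSC. At such points $\cL[v]\ge0$. Since $\cL[V_k]\le0$, this contradicts Lemma \ref{lem:max}. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\section{Proofs of the continuity outside the critical levels}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Write $Y^{t,x}(s)=F(N)$, where $N:=W(s)-W(t)$ and $F$ is given by the explicit formula for the stock prices. By (H1), $Y^{t,x^\eta}(s)\ge F(N-\eta\zeta)$, so $f(Y^{t,x^\eta}(s))\le f(F(N-\eta\zeta))$. The total variation distance between the laws of $N$ and $N-\eta\zeta$ is at most $\eta\|\zeta\|/\sqrt{2\pi(s-t)}$. The claim follows.
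\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trade}]
Fix $t<T_k$ and drop the index $k$ from $V$ and $\oV$. We prove the claim for $|x|<nC_{\min}$ by induction on $n$. For $n=1$ no trade is feasible. In general, let $\Delta\in D(x)$ and $y:=\Gamma(x,\Delta)$. We must show that $\oV(t,x)\le V(t,y)$.

{\bf Case 1}. $\Delta=0$. Then $x=y+C_{\min}e_0$, and \eqref{eq:spare} applies.

{\bf Case 2}. $\Delta_i<0$ for some $i$. Then $x_i>0$. The investor will wait for a short, sharp rise of all stocks and then sell slightly more. Let $\kappa$ be given by (H2). Fix $M>1$, put $h_j:=2^{-j}$, and for large $j$ let
\[
E_j:=\big\{Z_l(t,t+h_j)\ge1+M\sqrt{h_j}\ \text{ for all }l=1,\dots,d\big\}.
\]
As $h\downarrow0$, the vector $((Z_l(t,t+h)-1)/\sqrt h)_l$ converges in law to $(\sigma_l\cdot N)_l$, with $N$ standard normal. By (H1), $\p(\sigma_l\cdot N>M\text{ for all }l)>0$. So $\p(\limsup_jE_j)>0$, and this probability equals one by Blumenthal's zero--one law.

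Choose $J$ so large that $t+h_J<T_k$ and that, for all $0<h\le h_J$, the number $a(h):=Mx_i\sqrt h$ satisfies
\[
C(\Delta-a(h)e_i)\le C(\Delta)+(1-\kappa)a(h),\qquad |r|x_0h\le\kappa a(h)/2 .
\]
Then choose $J'>J$ such that $E:=E_J\cup\dots\cup E_{J'}$ has probability at least $1-1/M$. Let $\tau$ be the first of the times $t+h_{J'}<\dots<t+h_J$ at which the corresponding event occurs, and let $\tau:=t+h_J$ outside $E$. This is a stopping time.

On $E$, write $h:=\tau-t$ and $a:=a(h)$. Then
\[
Y^{t,x}(\tau)\ge x+ae_i-(\kappa a/2)e_0 .
\]
Hence the trade $\Delta-ae_i$ is feasible at $Y^{t,x}(\tau)$ and leads to a position at least $y+(\kappa a/2)e_0$. By Lemma \ref{lem:upper},
\[
\oV(\tau,Y^{t,x}(\tau))\le\oV\big(t+h,\,y+(\kappa a/2)e_0\big)\le V(t,y)+\frac{2A_1|y|}{\kappa Mx_i}\qquad\text{on }E .
\]
Since $\oV$ is subharmonic and at most $B$,
\[
\oV(t,x)\le V(t,y)+\frac{2A_1|y|}{\kappa Mx_i}+\frac BM .
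\]
Let $M\to\infty$.

{\bf Case 3}. $\Delta\ge0$ and $\Delta_i>0$ for some $i$. Then $y_i>0$. If $V(t,y)=\cM[V](t,y)$, the induction hypothesis at $y$ gives $\oV(t,x)\le\oV(t,y)\le V(t,y)$.

Otherwise, let $\tau^*$ be the stopping time of Lemma \ref{lem:stop} for $\psi_k$, started from $(t,y)$. Then $\tau^*>t$ almost surely. The investor will buy slightly less and keep the difference in cash. Take $\eta>0$ so small that $a:=(1-e^{-\eta})y_i\le\Delta_i$. By (C1), the trade $\Delta-ae_i$ is feasible at $x$ and leads to a position at least $y^\eta+ae_0$. For $s\in(t,T_k)$, subharmonicity and \eqref{eq:spare} give
\[
\oV(t,x)\le\oV(t,y^\eta+ae_0)\le\E\big[\oV\big(s,Y^{t,y^\eta}(s)+ae^{r(s-t)}e_0\big)\big]\le\E\big[V(s,Y^{t,y^\eta}(s))\big].
\]
Let $\eta\downarrow0$ and use Lemma \ref{lem:gauss}, and then Lemma \ref{lem:stop}(2) with $\rho=s\wedge\tau^*$. We obtain
\[
\oV(t,x)\le\E\big[V(s,Y^{t,y}(s))\big]\le V(t,y)+B\,\p(\tau^*<s).
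\]
Let $s\downarrow t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deadline}]
All functions are evaluated at time $T_k$, which we omit. By Proposition \ref{prop:opt}, there are finitely many feasible trades $\Delta^1,\dots,\Delta^n$, possibly none, that lead from $x^\eta$ to a position $y$, and there is $\theta\in[0,y_0]$, such that
\begin{equation}\label{eq:plan}
\ell_k(\theta)+V_{k+1}(y-\theta e_0)\le V_k(x^\eta).
\end{equation}
Among all such plans, choose one with the fewest nonzero entries $\Delta^j_i$.

{\bf Case 1}. Some entry is negative. Let $\Delta^j$ be the first trade with a negative entry, say $\Delta^j_i<0$.

We claim that $x_i>0$. If not, then $\Delta^l_i>0$ for some $l<j$. Reduce both this purchase and the sale by $\min\{\Delta^l_i,-\Delta^j_i\}$. No stock is sold before trade $j$, so all stock holdings stay nonnegative, and from trade $j$ on they are unchanged. By (C1), the cash after each trade is at least what it was. The new plan is feasible, satisfies \eqref{eq:plan} and has fewer nonzero entries, a contradiction.

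Thus $x_i>x_i^\eta$. Starting from $x$, make the same trades, with $\Delta^j$ replaced by $\Delta^j-ae_i$ for a small $a\in(0,x_i-x^\eta_i]$. By (H2), these trades are feasible and end at a position at least $y+\kappa ae_0$. Lemma \ref{lem:upper}, \eqref{eq:spare} and \eqref{eq:plan} give
\[
\oV_k(x)\le\oV_k(y+\kappa ae_0)\le V_k(y)\le\ell_k(\theta)+V_{k+1}(y-\theta e_0)\le V_k(x^\eta).
\]

{\bf Case 2}. No entry is negative. Then cash decreases along the trades. So $\theta\le x_0$, and the same trades remain feasible after $\theta$ has been withdrawn. Put $x':=x-\theta e_0$. Then $V_{k+1}(x')\le V_{k+1}(x^\eta-\theta e_0)\le V_{k+1}(y-\theta e_0)$. By \eqref{eq:plan} and Lemma \ref{lem:upper}, it suffices to prove
\begin{equation}\label{eq:last}
\cG^*_k[\oV_{k+1}](x)\le\ell_k(\theta)+V_{k+1}(x').
\end{equation}

Suppose first that $\theta\notin J_k\cup\{0\}$. Withdraw $\theta-a$ for a small $a>0$. By \eqref{eq:spare}, the left side of \eqref{eq:last} is at most $\ell_k^*(\theta-a)+V_{k+1}(x')$. Since $\ell_k$ is continuous at $\theta$, letting $a\downarrow0$ gives \eqref{eq:last}.

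Now suppose that $\theta\in J_k\cup\{0\}$. Since $e^{-rT_k}x_0\notin\Xi_k$, we have $e^{-rT_k}x'_0\notin\Xi_{k+1}$. Hence $\oV_{k+1}(x')=V_{k+1}(x')$. If $\theta=0$, then \eqref{eq:last} follows from $\ell^*_k(0)=\ell_k(0)$. If $\theta\in J_k$, then $x_0>\theta$, again because $e^{-rT_k}x_0\notin\Xi_k$. Withdraw $\theta+a$ for a small $a>0$. As $\ell^*_k(\theta+a)\le\ell_k(\theta)$, the left side of \eqref{eq:last} is at most $\ell_k(\theta)+\oV_{k+1}(x'-ae_0)$. Since $\oV_{k+1}$ is USC, letting $a\downarrow0$ gives \eqref{eq:last}.
\end{proof}

\end{document}
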